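# A Short Proof of the Central Limit Theorem for $L_p$-Norms of Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Horváth's central limit theorems for $L_p$-norms, $1\le p<\infty$, of the stochastic part of a cubic smoothing spline, with or without a bounded, slowly varying shift. The design is equally spaced and the errors are independent and identically distributed. An energy estimate replaces the spline by a moving average, to which the theorems of Berry–Esseen and Lyapunov apply. Our condition linking the moments of the errors to the smoothing parameter is weaker than the original one and does not involve $p$.

## 1. INTRODUCTION

Let $y_i=g(x_i)+\xi_i$, $1\le i\le n$, be observed at the points $x_i=a+i(b-a)/n$. The errors are independent and identically distributed, with

$$E\xi_i=0,\qquad 0<\sigma^2=E\xi_i^2<\infty. \tag{1.1}$$

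For $\lambda=\lambda(n)>0$, the cubic smoothing spline minimizes

$$\lambda\int_a^b (v''(t))^2\,dt+\frac1n\sum_{i=1}^n(y_i-v(x_i))^2 \tag{1.2}$$

over the Sobolev space $H^2[a,b]$. Its stochastic part $\hat g_n$ is the minimizer obtained when each $y_i$ is replaced by $\xi_i$. Silverman [14] showed that the spline behaves like a kernel estimator with bandwidth and kernel

$$h=((b-a)\lambda)^{1/4},\qquad K(u)=\frac{b-a}{2}\,e^{-|u|/\sqrt2}\sin\Big(\frac{|u|}{\sqrt2}+\frac\pi4\Big).$$

Fix $1\le p<\infty$ and a weight function $w$ such that

$$w\ \text{is bounded and measurable},\qquad w\ge0,\qquad \int_a^b w(t)\,dt>0. \tag{1.3}$$

Given a non-random measurable shift $u_n$, such as the bias of the spline, put

$$\hat I_n(p)=\int_a^b|\hat g_n(t)|^pw(t)\,dt,\qquad I_n(p)=\int_a^b|\hat g_n(t)+u_n(t)|^pw(t)\,dt.$$

Horváth [6] proved that these integrals are asymptotically normal, and we know of no other proof. His argument draws on four substantial results:

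- a sharpened form of Silverman's boundary-corrected kernel approximation;
- moment expansions from Bhattacharya and Rao [2];
- the strong approximation of Komlós, Major, and Tusnády [7] and Major [10];
- the central limit theorem of Csörgő and Horváth [3] for $L_p$-norms of smoothed Wiener processes.

The proof below uses none of them. Measured in bandwidths, the interval has a length $L\to\infty$, and the normalized integral fluctuates on the scale $L^{1/2}$. Errors of order one are therefore harmless. In particular no boundary kernel is needed, and one integration by parts compares the spline with $K$ accurately enough. After truncation of the errors and of the kernel, the integrand has bounded moments of all orders and a range of dependence of order $\log L$. For such an integrand crude estimates suffice. The outside tools are Sobolev's inequality on an interval, Lyapunov's central limit theorem, the Berry–Esseen inequality, and Mehler's formula.

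Several of the ideas have precedents. Spline weights were compared with equivalent kernels by Messer [11] and Nychka [12], among others. Treating the weights as a reproducing kernel, and controlling the design by a quadrature inequality, is in the spirit of Eggermont and LaRiccia [4]. Our Lemma 1 combines this view with the coercivity and consistency argument familiar from finite elements. For kernel estimators, Beirlant and Mason [1], Giné, Mason, and Zaitsev [5], and Lee, Song, and Whang [8] avoided strong approximations by Poissonization. Our plan of approximating the mean and variance and then using finite-range dependence follows [5, 8], where the kernels have compact support. The blocking method is Bernstein's. Lopuhaä and Musta [9] applied it to $L_p$-errors of kernel estimators after a Gaussian approximation.

Let $r_n(t)=(nh)^{1/2}u_n(t)$. Our conditions are

**C1.** $\lambda(n)\to0$,

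**C2.** $\limsup_{n\to\infty}\sup_{a\le t\le b}|r_n(t)|<\infty$,

**C3.** $\sup\{|r_n(t)-r_n(t')|:t,t'\in[a,b],\ |t-t'|\le\lambda^{1/4}\}\to0$,

**C4.** for some $0<\beta<1$, $\ E|\xi_1|^{2+2\beta}<\infty$ and $\liminf_{n\to\infty}n^\beta h^{1+\beta}>0$.

Set

$$D^2=\frac{\sigma^2}{b-a}\int_{-\infty}^\infty K^2(x)\,dx,\qquad \alpha(u)=\int_{-\infty}^\infty K(x)K(x+u)\,dx\Big/\int_{-\infty}^\infty K^2(x)\,dx.$$

Let $N$ and $N_u$ be jointly normal, each standard, with correlation $\alpha(u)$, and put

$$R(r,u)=\operatorname{cov}(|DN+r|^p,|DN_u+r|^p),$$

$$m=\int_a^bE|DN+r_n(t)|^p\,w(t)\,dt,\qquad \theta^2=\int_a^bw^2(t)\int_{-\infty}^\infty R(r_n(t),u)\,du\,dt.$$

We write $m_*$ and $\theta_*^2$ for the values of $m$ and $\theta^2$ when $r_n=0$. Expressing the expectations through normal densities gives the formulas in [6].

**Theorem 1.** *Under* (1.1), (1.3), C1, *and* C4,

$$\{(nh)^{p/2}\hat I_n(p)-m_*\}/(\theta_*^2h)^{1/2}\xrightarrow{\mathscr D}N(0,1).$$

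Theorem 1 is the case $u_n=0$ of the next result.

**Theorem 2.** *Under* (1.1), (1.3), *and* C1–C4,

$$\{(nh)^{p/2}I_n(p)-m\}/(\theta^2h)^{1/2}\xrightarrow{\mathscr D}N(0,1).$$

In place of our C4, it is assumed in [6] that $E|\xi_1|^\nu<\infty$ and $\limsup n^{1/\nu-1/2}\lambda^{-1/4}<\infty$ for some $\nu>\max(3,2p-2)$. These assumptions imply C4 with $\beta=(\nu-2)/(\nu+2)$, because

$$2+2\beta=\frac{4\nu}{\nu+2}<\nu\qquad\text{and}\qquad n^\beta h^{1+\beta}=(n^{1/2-1/\nu}h)^{1+\beta}.$$

Thus both theorems of [6] are covered. If $\lambda$ is of exact order $n^{-4/9}$, for instance, C4 asks only for a moment of order $9/4$, whatever $p$ is. We also do not need $w$ to be continuous almost everywhere. The assumption $\int w>0$ is implicit in [6], since otherwise $\theta=0$.

One normalization in [6] needs correction. There $r_n$ is printed as $n^{1/2}\lambda^{1/8}u_n$, which is our $r_n$ without the factor $(b-a)^{1/8}$. The factor has no effect on C2, C3, or Theorem 1, but it is necessary in Theorem 2 when $b-a\ne1$. Indeed, for $p=2$ and $u_n=n^{-1/2}\lambda^{-1/8}$ the two centerings differ by the constant $((b-a)^{1/4}-1)\int w$, while the denominator tends to zero.

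Two variants of Theorem 2 are mentioned in [6] without proof. The one that drops C3 is obtained at the end of Section 2. We do not consider the one that replaces C2 by an integral condition.

## 2. PROOFS

We may take $[a,b]=[0,1]$ and $\sigma=1$. To see this, map $[a,b]$ affinely onto $[0,1]$ and divide $\xi_i$ and $u_n$ by $\sigma$. Then $\lambda$ becomes $\lambda/(b-a)^3$ and $h$ becomes $h/(b-a)$. Each of $(nh)^{p/2}I_n(p)$, $m$, and $\theta h^{1/2}$ is divided by $\sigma^p(b-a)^{1+p/2}$. The conditions are preserved, since by the triangle inequality C3 is unchanged when $\lambda^{1/4}$ is multiplied by a constant.

From now on C1–C4 are in force and $n$ is large. The letter $C$ denotes positive constants that do not depend on $n$ or on the variables $s,t,u,x,A$ below. The $L_q$-norm of a random variable is $\|\cdot\|_q$. We extend $w$ and $r_n$ by zero outside $[0,1]$, and regard the errors as part of an independent, identically distributed sequence $\{\xi_i,\ i\in\mathbb Z\}$. Let

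$$L=1/h,\qquad \delta=1/(nh),\qquad s_i=i\delta,\qquad d(s)=\min(s,L-s).$$

Then $s_n=L$, and C1 and C4 give

$$L\to\infty,\qquad \delta\le\delta^\beta\le C/L. \tag{2.1}$$

Comparison on each interval $[s_{i-1},s_i]$ shows that, for absolutely continuous $f$,

$$\Big|\delta\sum_{i=1}^nf(s_i)-\int_0^Lf\Big|\le\delta\int_0^L|f'|. \tag{2.2}$$

The same holds over the whole line if $f$ and $f'$ are integrable.

The kernel is even, and for $u>0$

$$K^{(j)}(u)=\tfrac12e^{-u/\sqrt2}\sin\big(u/\sqrt2+\pi/4+3\pi j/4\big).$$

Hence $K\in C^2(\mathbb R)$ and $K'''$ jumps by $1$ at the origin. Elsewhere $K''''=-K$ and $|K^{(j)}(u)|\le e^{-|u|/2}$. For a sequence $c=(c_i)_{i\in\mathbb Z}$ define the norm

$$|c|_\delta=\sup_i|c_i|+\Big(\delta\sum_ic_i^2\Big)^{1/2}.$$

Let $k(s)=(K(s_i-s))_{i\in\mathbb Z}$. Summing a geometric series, we get

$$\big|\big(K(s_i-s)\,1\{|s_i-s|\ge A\}\big)_{i\in\mathbb Z}\big|_\delta\le Ce^{-A/2},\qquad A\ge0. \tag{2.3}$$

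The first lemma contains all that we need to know about splines.

**Lemma 1.** *For $0<s<L$ we have $\hat g_n(hs)=\delta\sum_iG_i(s)\xi_i$, where the non-random sequence $G(s)=(G_i(s))$ vanishes outside $1\le i\le n$ and satisfies*

$$\delta\sum_iG_i(s)=1,\qquad |G(s)-k(s)|_\delta\le C(\delta+e^{-d(s)/2}).$$

*Proof.* On $H^2[0,L]$ consider the forms

$$\langle f,v\rangle=\int_0^L(f''v''+fv),\qquad B(f,v)=\int_0^Lf''v''+\delta\sum_{i=1}^nf(s_i)v(s_i),$$

and write $\|v\|=\langle v,v\rangle^{1/2}$. Sobolev's inequality states that

$$\sup|v|+\sup|v'|+\Big(\int_0^L(v')^2\Big)^{1/2}\le C\|v\|. \tag{2.4}$$

The constant does not depend on $L\ge1$, as one sees by cutting $[0,L]$ into intervals with lengths between $1$ and $2$. Applying (2.2) to $fv$ gives

$$|B(f,v)-\langle f,v\rangle|\le C\delta\|f\|\,\|v\|. \tag{2.5}$$

So $\frac12\|v\|^2\le B(v,v)\le2\|v\|^2$, and there is a function $\Gamma_s$ with $B(\Gamma_s,v)=v(s)$ for all $v$. Put $G_i(s)=\Gamma_s(s_i)$ for $1\le i\le n$. The choice $v=1$ gives $\delta\sum G_i(s)=1$.

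Since $\lambda=h^4$, the function $V(s)=\hat g_n(hs)$ minimizes $\int_0^L(v'')^2+\delta\sum_{i=1}^n(\xi_i-v(s_i))^2$. Hence $B(V,v)=\delta\sum_{i=1}^n\xi_iv(s_i)$ for all $v$. Taking $v=\Gamma_s$ gives the representation.

Let $K_s=K(\cdot-s)$, so that $\|K_s\|\le C$. Integrating by parts twice, we find

$$\langle K_s,v\rangle=v(s)+\big[K_s''v'-K_s'''v\big]_0^L.$$

By (2.4) and (2.5), the difference $z=K_s-\Gamma_s$ therefore satisfies

$$|B(z,v)|\le C(\delta+e^{-d(s)/2})\|v\|.$$

With $v=z$ we obtain $\|z\|\le C(\delta+e^{-d(s)/2})$. This handles the indices $1\le i\le n$, because $\sup|z|\le C\|z\|$ and $\delta\sum_{i=1}^nz^2(s_i)\le B(z,z)$. For all other indices $|s_i-s|\ge d(s)$, and (2.3) applies. ∎

We now truncate the errors. Let $\xi_i'=\xi_i1\{|\xi_i|\le\delta^{-1/2}\}$ have mean $\mu_n$ and variance $\sigma_n^2$, and put $\eta_i=(\xi_i'-\mu_n)/\sigma_n$. By C4,

$$E|\xi_1|^j1\{|\xi_1|>\delta^{-1/2}\}=o(\delta^{1+\beta-j/2}),\qquad j=0,1,2.$$

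Together with (2.1) and $n=L/\delta$, this gives

$$nP(\xi_1\ne\xi_1')\to0,\qquad \delta^{-1/2}|\mu_n|+|1-\sigma_n|\le C/L. \tag{2.6}$$

In particular $|\eta_i|\le2\delta^{-1/2}$ and $E|\eta_i|^{2+2\beta}\le C$. Considering $\beta\ge1/2$ and $\beta<1/2$ separately, we deduce

$$\delta^{1/2}E|\eta_i|^3\le C\delta^{\min(\beta,1/2)}\le CL^{-\gamma},\qquad\text{where }\ \gamma=\min\Big(1,\frac1{2\beta}\Big)>\frac12. \tag{2.7}$$

For a finitely supported sequence $c\neq 0$, the sum $Z(c)=\delta^{1/2}\sum c_i\eta_i$ satisfies

$$E\exp(|Z(c)|/|c|_\delta)\le2e^2,\qquad\text{and hence}\qquad\|Z(c)\|_q\le C_q|c|_\delta\quad(1\le q<\infty). \tag{2.8}$$

Indeed, if $|c|_\delta=1$, the summands are centered and bounded by $2$. As $e^x\le1+x+2x^2$ for $|x|\le2$, we have $Ee^{\pm Z(c)}\le\prod(1+2\delta c_i^2)\le e^2$.

We also use $\big||x|^p-|y|^p\big|\le p|x-y|(|x|+|y|)^{p-1}$. By Hölder's inequality it yields

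$$\big\||X+r|^p-|X'+r|^p\big\|_2\le C\|X-X'\|_4\quad\text{if } |r|,\ \|X\|_{4p},\ \|X'\|_{4p}\text{ are bounded}. \tag{2.9}$$

For real $s$ and $A\ge0$ define

$$Y_A(s)=\delta^{1/2}\sum_{|s_i-s|\le A}K(s_i-s)\eta_i,\qquad U_A(s)=|Y_A(s)+r_n(hs)|^p.$$

Let $\ell=2\log L$, $Y=Y_\ell$, and $U=U_\ell$. From (2.3), (2.8), and (2.9),

$$\|U_A(s)\|_q\le C_q,\qquad\|U(s)-U_A(s)\|_2\le Ce^{-A/2}\qquad(0\le A\le\ell). \tag{2.10}$$

Moreover,

$$\operatorname{cov}(Y(s),Y(s+u))=D^2\alpha(u)+O(1/L)\quad\text{uniformly in }s,u. \tag{2.11}$$

This is because removing the cutoff at $\ell$ costs $O(e^{-\ell/2})$ by (2.3), and replacing the resulting sum by an integral costs $O(\delta)$ by (2.2).

The next lemma reduces the problem to the study of

$$T=\int_0^LU(s)w(hs)\,ds.$$

**Lemma 2.** $L(nh)^{p/2}I_n(p)-T=O_P(1)$.

*Proof.* Let $X(s)=\delta^{-1/2}\mu_n+\sigma_nZ(G(s))$. By (2.6), with probability tending to one, $\xi_i=\mu_n+\sigma_n\eta_i$ for all $1\le i\le n$. On this event Lemma 1 gives $(nh)^{1/2}\hat g_n(hs)=X(s)$, and so

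$$L(nh)^{p/2}I_n(p)=\int_0^L|X(s)+r_n(hs)|^pw(hs)\,ds.$$

Lemma 1, (2.3), (2.6), and (2.8) show that

$$\|X(s)-Y(s)\|_q\le C_q(1/L+e^{-d(s)/2}).$$

By (2.9), the last integral therefore differs from $T$ in mean absolute value by at most $C\int_0^L(1/L+e^{-d(s)/2})\,ds\le C$. ∎

It remains to find the mean, the variance, and the limit law of $T$. For the mean we use the Berry–Esseen inequality [13, Chap. V]: if $S$ is a finite sum of independent centered variables $\zeta_i$ and $\operatorname{var}S=\tau^2>0$, then

$$\sup_x|P(S\le x)-P(\tau N\le x)|\le C\tau^{-3}\sum E|\zeta_i|^3$$

with an absolute constant $C$.

**Lemma 3.** $ET=Lm+o(L^{1/2})$.

*Proof.* Let $\Delta(x)=P(Y(s)\le x)-P(DN\le x)$. By (2.7), the absolute third moments of the summands of $Y(s)$ add up to at most $CL^{-\gamma}$. By (2.11), $\operatorname{var}Y(s)=D^2+O(1/L)$. Hence $|\Delta(x)|\le CL^{-\gamma}$. Also $|\Delta(x)|\le Ce^{-|x|/C}$, by (2.8).

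Put $r=r_n(hs)$. We integrate by parts and use the first bound for $|x|$ up to a large multiple of $\log L$, and the second bound beyond that point:

$$\big|EU(s)-E|DN+r|^p\big|\le p\int_{-\infty}^\infty|x+r|^{p-1}|\Delta(x)|\,dx\le CL^{-\gamma}(\log L)^p.$$

Since $\gamma>1/2$, integration against $w(hs)\,ds$ over $[0,L]$ finishes the proof. ∎

**Lemma 4.** *We have $1/C\le\theta^2\le C$ and $L^{-1}\operatorname{var}T-\theta^2\to0$.*

*Proof.* Let $f(x)=|Dx+r|^p$ and $\kappa_j(r)=Ef(N)H_j(N)$, where $H_1=x$, $H_2=x^2-1,\dots$ are the Hermite polynomials. Mehler's formula states that

$$R(r,u)=\sum_{j\ge1}\frac{\kappa_j^2(r)}{j!}\,\alpha^j(u),\qquad\text{where}\quad\sum_{j\ge1}\frac{\kappa_j^2(r)}{j!}=\operatorname{var}f(N).$$

Thus $|R(r,u)|\le C|\alpha(u)|$ for bounded $r$. As $\alpha$ is integrable, $\theta^2\le C$.

The function $\alpha$ is continuous and positive definite. So are its powers, and hence $\int\alpha^j\ge0$ for every $j$. Consequently

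$$\int_{-\infty}^\infty R(r,u)\,du\ge\tfrac12\kappa_2^2(r)\int_{-\infty}^\infty\alpha^2(u)\,du.$$

Integration by parts gives $\kappa_2(r)=ENf'(N)$, which is positive because $f'$ is non-decreasing and not constant. Being continuous, $\kappa_2$ is bounded away from zero on bounded sets. Now C2 and (1.3) give $\theta^2\ge1/C$.

Next let $R_n(t,u)=\operatorname{cov}(U(Lt),U(Lt+u))$, so that

$$L^{-1}\operatorname{var}T=\int_{-\infty}^\infty\int_0^1w(t)w(t+hu)R_n(t,u)\,dt\,du. \tag{2.12}$$

If $|u|>2\ell$, then $R_n(t,u)=0$. If $0<|u|\le2\ell$ and $A=|u|/3$, then $U_A(Lt)$ and $U_A(Lt+u)$ are independent. Hence (2.10) gives, for all $u$,

$$|R_n(t,u)|\le Ce^{-|u|/6}. \tag{2.13}$$

Fix $u$ and $0<t<1$. By (2.7), (2.11), and Lyapunov's theorem applied to linear combinations,

$$(Y(Lt),Y(Lt+u))\xrightarrow{\mathscr D}(DN,DN_u).$$

Along any subsequence on which $r_n(t)$ has a limit $r$, C3 gives $r_n(t+hu)\to r$ as well. The moment bound in (2.10) then yields $R_n(t,u)\to R(r,u)$ along that subsequence. Since $r_n(t)$ is bounded and $R$ is continuous in $r$, it follows that

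$$R_n(t,u)-R(r_n(t),u)\to0.$$

Finally, $\int_0^1|w(t+hu)-w(t)|\,dt\to0$ for each $u$, by continuity of translation in $L_1$. Dominated convergence in (2.12), justified by (2.13) and $|R|\le C|\alpha|$, completes the proof. ∎

**Lemma 5.** $(T-ET)/(\theta L^{1/2})\xrightarrow{\mathscr D}N(0,1)$.

*Proof.* Cut $[0,L]$ into consecutive intervals, alternately long ones of length $L^{1/4}$ and short ones of length $3\ell$. The last interval may be incomplete. There are at most $L^{3/4}+1$ intervals of each kind. For an interval $J$ let

$$T_J=\int_J(U(s)-EU(s))\,w(hs)\,ds.$$

By (2.10) and Minkowski's inequality, $\|T_J\|_4\le C|J|$. The variable $T_J$ involves only those $\eta_i$ for which $s_i$ is within $\ell$ of $J$. So the $T_J$ of the long intervals are independent, and so are those of the short intervals.

The sum over the short intervals has variance at most $CL^{3/4}\ell^2=o(L)$ and is negligible. By Lemma 4, the sum over the long intervals then has variance $(1+o(1))\theta^2L$. The fourth moments of its terms add up to at most $CL^{3/4}\cdot L=o(L^2)$, and Lyapunov's theorem applies. ∎

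*Proof of Theorems 1 and 2.* Since $h=1/L$ and $\theta$ is bounded away from zero, Lemmas 2 and 3 give

$$\frac{(nh)^{p/2}I_n(p)-m}{\theta h^{1/2}}=\frac{L(nh)^{p/2}I_n(p)-Lm}{\theta L^{1/2}}=\frac{T-ET}{\theta L^{1/2}}+o_P(1).$$

Lemma 5 now proves Theorem 2, and the choice $u_n=0$ proves Theorem 1. ∎

*Remark.* Condition C3 was used only to identify the variance. Without it, Theorem 2 holds with $\theta^2$ replaced by

$$\tilde\theta^2=\int_{-\infty}^\infty\int_a^bw(t)w(t+hu)\operatorname{cov}\big(|DN+r_n(t)|^p,|DN_u+r_n(t+hu)|^p\big)\,dt\,du,$$

where $w=0$ outside $[a,b]$. In the proof of Lemma 4, pass to subsequences on which both $r_n(t)$ and $r_n(t+hu)$ converge. This gives $L^{-1}\operatorname{var}T-\tilde\theta^2\to0$.

For the lower bound put $f_j(t)=w(t)\kappa_j(r_n(t))$. By Mehler's formula,

$$\tilde\theta^2=\sum_{j\ge1}\frac1{j!}\iint f_j(t)f_j(t+hu)\,\alpha^j(u)\,dt\,du.$$

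Each term is non-negative because $\alpha^j$ is positive definite. The term $j=2$ is at least $C^{-1}\iint w(t)w(t+hu)\alpha^2(u)\,dt\,du$, which has a positive limit. The rest of the proof is unchanged. Replacing $w(t)w(t+hu)$ by $w^2(t)1\{a\le t+hu\le b\}$ changes $\tilde\theta^2$ by $o(1)$, and gives the expression in [6] when $b-a=1$.
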